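Claude

*Autonomous unpublished manuscript*

*Article*

# Hiding Local Newton Steps Need Not Amplify Privacy, Even for Nearly Quadratic Losses

**Abstract:** In the federated algorithm GDP-LocalNewton of Cao, Guo and Zhang, each of $K$ workers takes $L$ noisy Newton steps per message, yet all $T$ steps are charged to the privacy budget. For gradient descent on smooth strongly convex losses, hidden steps are almost free. We show that this fails for Newton's method. Fix the step size and the data partition, let $L$ be large and the Hessian noise small, and let the dimension be $d\ge C\log(KT)$. We construct a smooth loss, with condition number arbitrarily close to one, for which the messages alone come arbitrarily close to the Gaussian differential privacy (GDP) parameter of full composition. The example has a bounded Kantorovich number, which measures the variation of the Hessian over a noisy Newton step. We also prove two converses, for small Hessian noise and up to an explicit failure probability. Amplification holds at the rate of quadratic losses if the Kantorovich number and the sensitivity are small. Under a step-size condition, it also sets in once $L$ is exponential in $d$.

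**Keywords:** federated learning; differential privacy; second-order method; amplification by iteration

**MSC:** 68P27; 68W15

## 1. Introduction

Federated learning trains a model on data that stay with their owners. Because communication is slow, each worker usually takes several steps between two messages. LocalNewton [2] uses Newton steps for this purpose. Cao, Guo and Zhang [1] added Gaussian noise to its gradients and Hessians, following the noisy Newton method of Avella-Medina et al. [3]; see also Ganesh et al. [4]. They account for privacy by composing all $T$ steps in the framework of GDP [5]. Their adversary, however, sees only one iterate in $L$. It is natural to hope that the privacy parameter can be reduced by a factor of order $\sqrt L$.

For first-order methods this hope is justified. Feldman et al. [6] discovered that hiding iterates amplifies privacy. Chourasia et al. [7] and Altschuler and Talwar [8] obtained bounds that stay finite as the number of steps grows. Bok et al. [9] found the exact GDP parameter of noisy gradient descent on smooth strongly convex losses, and Chien and Li [10] relaxed convexity and smoothness on bounded domains.

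The known obstructions for gradient descent give up strong convexity. On a linear loss, the iterate simply sums the noisy gradients. Annamalai [11], the closest earlier work, built a nonconvex loss that stores a likelihood ratio in the leading digits of the iterate. In both cases the iterate must travel farther as it stores more. To our knowledge, the question has not been settled for Newton's method.

We show that strong convexity does not protect Newton's method. Our loss has a Hessian uniformly close to the identity, and the iterates stay within the noise level of its minimizer. Nevertheless, each message carries almost the whole sufficient statistic of the hidden steps, even when their number is exponential in the dimension (Theorem 1). The composition accounting of [1] therefore cannot be improved by any constant factor at a fixed step size (Corollary 1). The cause is the privacy noise itself. It keeps the iterate on a large sphere, where a small change of the Hessian steers the step.

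We also show that the example is extremal in two respects. Its Kantorovich number cannot be made arbitrarily small (Theorem 2), and its dimension cannot be $o(\log L)$ for a fixed number of workers and rounds (Theorem 3).

## 2. Privacy of Hidden Newton Steps

In this section, we describe the protocol, construct the loss, and state the results. The proofs are in the appendices.

### 2.1. Problem Formulation

#### 2.1.1. Some Notations and Symbols

We write $\|\cdot\|$ for the Euclidean norm and the induced norm of multilinear maps, and $\|\cdot\|_F$ for the Frobenius norm. The first coordinate vector is $e_1$, and $\Phi$ is the standard normal distribution function.

#### 2.1.2. The Protocol

Worker $k\in\{1,\dots,K\}$ holds $s$ records, whose average loss is $f^k:\mathbb R^d\to\mathbb R$. The partition is fixed and known to the adversary. Each of the $T/L$ rounds starts from a common point, initially $w_0$, and every worker takes $L$ steps

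$$w_{t+1}=w_t-\alpha\,\big[\nabla^2f^k(w_t)+\tau U_t\big]^{-1}\big(\nabla f^k(w_t)+\sigma Z_t\big). \tag{1}$$

The worker then sends its last iterate, and the next round starts from the average of these messages. The *transcript* is the list of all messages.

Here $\alpha\in(0,1]$, $\sigma>0$, $\tau\ge0$ and $Z_t\sim\mathcal N(0,I)$. All noise variables are independent. The symmetric matrix $U_t$ has independent centered Gaussian entries on and above the diagonal, with variance $1$ off the diagonal. Its diagonal has variance $1$ (*unit-diagonal noise*, as in [1]) or $2$ (*GOE noise*). The brackets raise all eigenvalues below $\kappa/2$ to $\kappa/2$, where $\kappa$ is the strong convexity constant.

If the gradients and Hessians of the records are bounded by $\Gamma$ and $B$, the calibration by composition is

$$\sigma=\frac{2\Gamma\sqrt T}{\mu s},\qquad \tau=\frac{2B\sqrt T}{\mu s}. \tag{2}$$

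**Remark 1.** The line search of [1] tests a noisy direction $\hat p$ by an inequality that simplifies to
$$f^k(w-\alpha\hat p)\le f^k(w)-\alpha\hat p^\top\nabla f^k(w)+\alpha(1-\beta)\,\hat p^\top\nabla^2f^k(w)\hat p,\qquad \beta\le\tfrac12 .$$
If $\kappa I\preceq\nabla^2f^k\preceq MI$, this holds whenever $\alpha M\le\kappa$. A search with such a maximal step therefore produces (1). The convergence analysis of [1] further restricts $\alpha$ to order $1/L$. In that range hiding gains only a constant factor even for quadratics (Remark 3), so we fix $\alpha$ and let $L$ grow.

### 2.2. Gaussian Differential Privacy

Two neighboring datasets differ in one record, which we assign to worker 1.

**Definition 1.** *Two atomless laws $P,P'$ are $(\mu,\delta)$-GDP if every event $A$ satisfies*
$$P(A)\le\Phi\big(\Phi^{-1}(P'(A)+\delta)+\mu\big)+\delta,$$
*where $\Phi^{-1}(u)=\infty$ for $u\ge1$.*

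For $\delta=0$ this is $\mu$-GDP. It is preserved by post-processing, and the adaptive composition of $j$ steps that are each $\mu_0$-GDP is $\mu_0\sqrt j$-GDP [5].

### 2.3. The Hard Loss Function

For $f=\frac12\|w\|^2+\psi$, the Newton direction contains the term $-\nabla^2\psi(w)\,w$. This term matters even for tiny $\psi$, because the noise keeps $\|w\|$ of order $\sigma\sqrt d$. We use it to move the iterate along a very long curve in a bounded set, so that its position records the sum of the noise. Curves of this kind are known from analog coding [12].

**Lemma 1.** *There is an absolute $c>0$ such that, for all large $\ell$, there are a group $(R_a)_{a\in\mathbb R}$ of rotations of $\mathbb R^{2\ell}$ and a unit vector $\gamma_0$ with the following properties. The group has period $2p$ with $p\ge e^{c\ell}$, and its generator has norm at most $2$. The curve $\gamma(a)=R_a\gamma_0$ has unit speed. Every $z$ within $r_0=1/100$ of the curve has a unique nearest parameter $a(z)$ modulo $2p$. The map $a(z)$ is smooth, and its derivatives of each order are bounded independently of $\ell$.*

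**Proof.** See Appendix B.1. □

Assume $K\ge2$ and put $q=1-\alpha$. The construction has a gain $G\ge1$ and a small parameter $\rho$. Here and in Appendices B.2, B.3 and C.1, constants $C$ depend only on $\alpha$ and $G$. We take $\rho$ small in terms of these, and then $d$ large. Constants $c_\rho>0$ may also depend on $\rho$.

Let $\ell=\lfloor\rho^5d\rfloor$ and $m=1+6\ell$. Write $w=(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$ and $x=(\xi,z_1,z_2,z_3)$, with $z_i\in\mathbb R^{2\ell}$. Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ and $\sigma$ by $\lambda\sigma$ only rescales the iterates. We may thus assume

$$\sigma^2=\frac{2-\alpha}{\alpha(d-m)\rho^2},\qquad\text{so that}\qquad 1\le\rho\sigma\sqrt d\le 2/\sqrt\alpha. \tag{3}$$

**The potential.** Let $R_a$ act on all three $z_i$, and let $Q(\xi,z_1,z_2,z_3)=(\xi,z_3,z_1,z_2)$. These maps commute and fix $\xi$ and $y$. The orbit $\mathcal O$ of $o=(0,\gamma_0,0,0)$ consists of three disjoint closed curves. We call its $r_0$-neighborhood the *tube*. Around the curve through $o$, set

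$$\Psi(x)=\langle z_2,\gamma(a)\rangle+G\xi\langle z_2,\gamma'(a)\rangle-\tfrac12G^2\langle z_2,\gamma'(a)\rangle^2,\qquad a=a(z_1). \tag{4}$$

Extend $\Psi$ to the tube by $\Psi\circ Q=\Psi$. On the ball $\|x\|<r_0$, set $\Psi(x)=\langle Qo,x\rangle$.

Let $\phi$ be $\alpha^{-1}(\Psi-\frac q2\|x\|^2)$ times a smooth function of the squared distance to $\mathcal O\cup\{0\}$. This factor equals $1$ up to distance $r_0/2$ and $0$ beyond $3r_0/4$. Then $\phi$ and its first three derivatives are bounded by $C$, and $\phi$ is invariant under $Q$ and $R_a$ on the tube.

**The switch.** Define
$$v(y)=\frac{\rho^2\|y\|^2-1}{2\rho},\qquad v_t^*=-\frac{(1-1/K)\,q^{2t}}{2\rho}.$$
Averaging shrinks $y$, and $v_t^*$ will describe its recovery. Let $t_0$ be the first time with $|v_t^*|\le1$, and put $v_\circ=|v^*_{t_0}|$. Then $1\le t_0\le1+\alpha^{-1}\log(1/\rho)$. Since $1-q^2\ge\alpha$, we have $|v_t^*|\ge v_\circ+\alpha$ for $t<t_0$.

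Choose a smooth $\chi$, with its first three derivatives bounded by $C$, such that $\chi(v)=v$ for $|v|\le v_\circ+\alpha/3$ and $\chi(v)=0$ for $|v|\ge v_\circ+2\alpha/3$. The loss is

$$f(w)=\tfrac12\|w\|^2+\psi(w),\qquad \psi(x,y)=\rho\,\chi(v(y))\,\phi(x). \tag{5}$$

We have $\nabla v=\rho y$, and $\|\rho y\|\le2$ on the support of $\psi$. Hence

$$\|\nabla^j\psi\|\le C\rho\quad\text{on }\mathbb R^d,\qquad j=1,2,3. \tag{6}$$

### 2.4. Theoretical Results

#### 2.4.1. Assumptions on the Loss Functions

**Assumption 1.** *Under both datasets, all local losses are $\kappa$-strongly convex and have $\Lambda$-Lipschitz Hessians.*

Let $\Delta_1$ and $\Delta_2$ bound the norms of the differences between the gradients, and between the Hessians, of the two losses of worker 1. With the maximum taken over both datasets, define

$$D=\sigma\sqrt d+\max_k\|\nabla f^k(w_0)\|,\qquad h=\frac{\Lambda D}{\kappa^2},\qquad \nu=\frac{\Delta_1+D\Delta_2/\kappa}{\sigma}.$$

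We call $h$ the *Kantorovich number*. It is the quantity in the classical criterion for convergence of Newton's method, evaluated at the size of the noisy gradient.

#### 2.4.2. Lower Bound

We first describe one step on $f$, with gradient noise $\zeta=(\zeta^x,\zeta^y)$ and Hessian noise $\rho^2V$. Call $(w,\zeta,V)$ *regular* if
$$\|x\|\le3,\quad\|y\|\le2/\rho,\quad\|\zeta^x\|\le\rho,\quad\|\zeta^y\|\le3\sigma\sqrt d,\quad|\langle y,\zeta^y\rangle|\le1/\rho,\quad\|V\|\le\rho.$$
The symbol $\mathcal E$ denotes any function of $(w,\zeta,V)$ that is bounded by $C\rho$ and is $C\sqrt\rho$-Lipschitz on the set under discussion.

**Lemma 2.** *On regular triples, the next iterate $w^+=(x^+,y^+)$ satisfies the following.*

1. *If $|v(y)|\ge v_\circ+5\alpha/6$, then $w^+=qw-\alpha\zeta+\mathcal E$.*
2. *If $|v(y)|\le v_\circ+\alpha/6$ and $x$ is within $r_0/4$ of $\mathcal O\cup\{0\}$, then*
$$x^+=\nabla\Psi(x)-\alpha\zeta^x+\mathcal E,\qquad y^+=qy-\alpha\zeta^y+\mathcal E.$$

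**Proof.** See Appendix B.2. □

Next, consider a round on the loss $f+\sigma\theta\langle e_1,w\rangle$, where $|\theta|\le1$, and count time from the start of the round. Call the start $w_0=(x_0,y_0)$ *admissible* if $\|x_0\|\le2$ and $|v(y_0)-v_0^*|\le\sqrt\rho$.

For $x$ in the tube, write the nearest point of $\mathcal O$ as $Q^jR_ao$ with $-p<a\le p$, and put
$$g(w)=Q^jR_a,\qquad Y(w)=\xi+a/G.$$
Elsewhere put $g=I$ and $Y=0$. Let $g_t=I$ for $t\le t_0$ and $g_t=g(w_t)$ afterwards. The noise in this moving frame is
$$\zeta_t=\sigma(g_t^{-1}Z_t+\theta e_1),\qquad V_t=\tau\rho^{-2}g_t^{-1}U_tg_t.$$
We measure such sequences in the norm $\sigma^{-1}\big(\sum_t\|\zeta_t\|^2+\|V_t\|^2\big)^{1/2}$.

**Lemma 3.** *Let $w_0$ be admissible, $t_0<L<p$ and $\tau\sqrt d\le\rho^3/5$. There are an open set $\mathcal G$ of sequences and a function $\Xi$ on $\mathcal G$, depending on $w_0$ but not on $\theta$, such that the following hold for either type of Hessian noise.*

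1. *The sequence $(\zeta_t,V_t)_{t<L}$ lies in $\mathcal G$ except with probability $Le^{-c_\rho d}$. On $\mathcal G$, all iterates have norm at most $3/\rho$.*
2. *On $\mathcal G$,*
$$-\frac{Y(w_L)}{\alpha\sigma}=\frac1\sigma\sum_{t<L}\langle e_1,\zeta_t\rangle+\Xi,\qquad \operatorname{Lip}(\Xi)\le\sqrt{t_0}+\big(G^{-1}+C\sqrt\rho\big)\sqrt L.$$
3. *If all $K$ workers run such a round, the average message is admissible except with probability $2KLe^{-c_\rho d}$.*

**Proof.** See Appendix B.3. □

**Theorem 1.** *For $\alpha\in(0,1]$, $\mu>0$ and $\eta\in(0,1/10)$, there is $C_*=C_*(\alpha,\mu,\eta)$ with the following property. Let $\sigma>0$, $K\ge1$, $L\ge C_*$ and $d\ge C_*\log(KT)$. Suppose that $\tau\sqrt d\le1/C_*$ for GOE noise, or that $\tau\sqrt{dT}\le1/C_*$ for unit-diagonal noise. Then there are a $C^\infty$ function $f$, minimized at $0$, and a point $w_0$ such that the two instances*
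$$f^1=f\pm\frac{\mu\sigma}{2\sqrt T}\langle e_1,w\rangle,\qquad f^2=\dots=f^K=f$$
*satisfy the following.*

1. *We have $(1-\eta)I\preceq\nabla^2f\preceq(1+\eta)I$ and $h\le C_*$. With probability at least $1-\eta$, all iterates have norm at most $3\sigma\sqrt d$.*
2. *The laws of the complete trajectories, hidden steps included, are $\mu$-GDP.*
3. *Some function $S$ of the transcript satisfies*
$$\sup_z\big|P_\pm(S\le z)-\Phi(z\mp\mu/2)\big|\le\eta.$$
*For $K=1$, $S$ depends only on the final iterate.*

*In particular, the transcripts are not $(\mu',\eta)$-GDP for any $\mu'<2\Phi^{-1}(\Phi(\mu/2)-2\eta)$. This threshold tends to $\mu$ as $\eta\to0$.*

**Proof.** See Appendix C.1. □

**Remark 2.** On the same losses, a gradient step of size $\alpha$ contracts by a factor of at most $1-\alpha/2$. By [9], local noisy gradient descent with the same $\sigma$ has a transcript that is $2\mu/\sqrt{\alpha L}$-GDP. Thus a preconditioner arbitrarily close to the identity destroys all amplification. The proof of Theorem 1 works for any eigenvalue floor in $(0,1/2]$.

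#### 2.4.3. Upper Bounds

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds, $h\le c$, $\nu\le c$ and $\tau\sqrt d\le c\kappa$. Then the transcripts are*
$$\left(C\nu\sqrt{\frac{T}{\max\{1,\alpha L\}}},\ \ 3KTe^{-d}\right)\text{-GDP}.$$

**Proof.** See Appendix C.2. □

**Remark 3.** This rate is optimal. Take $\tau=0$ and $f^1=\frac12\|w\|^2\pm\frac12\nu\sigma\langle e_1,w\rangle$. Given its starting point, each message is a Gaussian mechanism with squared parameter
$$\nu^2\,\frac{(1+q)(1-q^L)}{\alpha(1+q^L)}\asymp\nu^2\min\{L,1/\alpha\}.$$
Moreover, for $C_*$ large, the example of Theorem 1 meets every hypothesis of Theorem 2 except that $h\le C_*$ replaces $h\le c$. For fixed $\alpha$, the condition on $h$ is therefore sharp up to a constant factor.

**Theorem 3.** *There is an absolute $c>0$ with the following property. Suppose that all local losses satisfy $\kappa I\preceq\nabla^2f^k\preceq MI$, that $\alpha M\le3\kappa/2$, and that $\tau\sqrt d\le c\kappa^2/M$. Suppose also that one step of worker 1 is $\mu_0$-GDP from every point. Then, for $\delta\in(0,1/2)$ and some $C=C(\alpha,M/\kappa)$, the transcripts are*
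$$\big(\mu_0\sqrt{TL_0/L},\ \delta\big)\text{-GDP},\qquad L_0=\Big\lceil e^{Cd}\log\frac{KTD}{L\sigma\delta}\Big\rceil.$$

**Proof.** See Appendix C.3. □

**Remark 4.** Fix $K$, $T/L$ and $\delta$, and let $D=O(\sigma\sqrt d)$, as in our example. If $d=o(\log L)$, then $L_0=o(L)$. Hence the logarithmic dimension in Theorem 1 is necessary.

## 3. Consequences for GDP-LocalNewton

In this section, we evaluate the bounds under the calibration (2).

### 3.1. Without Control of the Kantorovich Number

A strongly convex function cannot have a bounded gradient on all of $\mathbb R^d$. We therefore impose the gradient bound of [1] on a ball that holds the iterates.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and $0<\mu'<\mu$, and use (2) with $B=\Gamma=2$. There is $C$ such that the following holds whenever $L\ge C$, $d\ge C\log(KT)$ and $s\ge CT\sqrt d$. For some initial point and two neighboring datasets, the transcripts of GDP-LocalNewton with maximal step $\alpha$ are $\mu$-GDP but not $\mu'$-GDP.*

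*All records have Hessians between $\frac12I$ and $BI$. Their gradients are bounded by $\Gamma$ on a ball that contains all iterates with probability at least $0.9$. For GOE noise, $s\ge C\sqrt{Td}$ suffices.*

**Proof.** Apply Theorem 1 with a parameter $\mu''\in(\mu',\mu)$. Choose $\eta$ so small that its threshold exceeds $\mu'$ and $\alpha(1+\eta)\le1-\eta$. The bound on $s$ gives the condition on $\tau$, and by Remark 1 the line search always returns $\alpha$.

Give every record the loss $f$, except for one record with loss $f\pm(\Gamma\mu''/\mu)\langle e_1,w\rangle$. By (2), this produces the local losses of Theorem 1. On the ball of radius $3\sigma\sqrt d$, we have $\|\nabla f\|\le6\sigma\sqrt d\le\Gamma(1-\mu''/\mu)$ for $C$ large. □

### 3.2. With a Small Kantorovich Number

Suppose that $\Delta_1\le2\Gamma/s$ and $\Delta_2\le2B/s$, and that the start satisfies $\|\nabla f^k(w_0)\|\le\Gamma\kappa/B$. Under the hypotheses of Theorem 2, (2) gives $\nu\le3\mu/\sqrt T$. The privacy parameter is then $O(\mu/\sqrt{\alpha L})$, up to the failure probability $3KTe^{-d}$. The hoped-for gain is thus available, but it requires an assumption on the variation of the Hessian that [1] does not make.

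## 4. Conclusions

We constructed a nearly quadratic loss on which hidden noisy Newton steps cost almost as much privacy as published ones. For a fixed step size and small Hessian noise, both the Kantorovich number and the dependence of the dimension on $L$ are optimal up to constant factors.

Several questions remain. Our loss is tuned to the noise level and is not a generalized linear model, so losses such as the logistic loss may admit better bounds. We have not optimized the dependence of $C_*$ on $\alpha$. Finally, we do not know whether unit-diagonal noise needs the stronger condition on $\tau$ in Theorem 1.

## Appendix A. Some Auxiliary Lemmas

**Lemma A1** ([13,14]). *A $1$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $1$, and $P(F-\mathbb EF\ge t)\le e^{-t^2/2}$. In particular, $P(\|Z\|\ge3\sqrt d)\le e^{-2d}$. For either type of Hessian noise, $P(\|U\|\ge4\sqrt d)\le2e^{-d}$ and $\mathbb E\|U\|\le6\sqrt d$.*

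The matrix bounds hold because $\lambda_{\max}(U)$ is $\sqrt2$-Lipschitz in the standardized entries and has mean at most $2\sqrt d$. The bound on the mean passes from GOE noise to unit-diagonal noise by Jensen's inequality.

**Lemma A2.** *If $\lambda\ge1$ and $\lambda\|\Sigma-I\|\le1/2$, the Rényi divergence satisfies*
$$\mathrm D_\lambda\big(\mathcal N(b,\Sigma)\,\|\,\mathcal N(0,I)\big)\le\lambda\big(\|b\|^2+\|\Sigma-I\|_F^2\big).$$

**Proof.** Diagonalize $\Sigma$, with eigenvalues $1+x_i$. Gaussian integration gives
$$2(\lambda-1)\mathrm D_\lambda=\sum_i\Big[\frac{\lambda(\lambda-1)b_i^2}{1-(\lambda-1)x_i}-(\lambda-1)\log(1+x_i)-\log\big(1-(\lambda-1)x_i\big)\Big].$$
Use $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. The case $\lambda=1$ follows in the same way from the formula for the Kullback–Leibler divergence. □

**Lemma A3** ([15], Theorem 12; see [16] for the existence of $\pi$). *Let a Markov kernel $\mathsf P$ satisfy $\mathsf P\mathcal V\le\lambda\mathcal V+b$, where $\mathcal V\ge0$ and $0<\lambda<1$. Suppose that $\mathsf P(w,\cdot)\ge\epsilon\pi_0$ whenever $\mathcal V(w)\le b'$, where $\pi_0$ is a probability measure, $\epsilon>0$ and $b'>2b/(1-\lambda)$. Then $\mathsf P$ has a stationary law $\pi$ with $\mathbb E_\pi\mathcal V\le b/(1-\lambda)$, and*
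$$\|\mathsf P^t(w,\cdot)-\pi\|_{\rm TV}\le(1-\epsilon)^{rt}+\vartheta^t\Big(1+\frac b{1-\lambda}+\mathcal V(w)\Big),$$
*where $r>0$ and $\vartheta<1$ depend only on $\lambda,b,b'$.*

## Appendix B. The Proofs of the Lemmas in Section 2

### Appendix B.1. The Proof of Lemma 1

Let $N=\lceil e^{c\ell}\rceil$, and draw $\omega_1,\dots,\omega_\ell$ independently and uniformly from $\{-N,\dots,N\}/N$. Then $\mathbb E\omega_j^2\ge1/3$, and for $\pi\le a\le\pi N$,
$$|\mathbb E\cos(\omega_ja)|\le\frac1{(2N+1)\sin(a/2N)}\le\frac12.$$
The function $\ell^{-1}\sum_j\cos(\omega_ja)$ is $1$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $1/8$. For small $c$ and large $\ell$, some choice of frequencies makes this function at most $3/4$ on $[\pi,\pi N]$ and has $\varsigma^2:=\ell^{-1}\sum_j\omega_j^2\ge1/4$.

Identify $\mathbb R^{2\ell}$ with $\mathbb C^\ell$. Put $R_a=\operatorname{diag}(e^{i\omega_ja/\varsigma})$, $\gamma_0=\ell^{-1/2}(1,\dots,1)$ and $p=\pi N\varsigma$. The claims about the period, generator and speed follow. Using also $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$, we obtain
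$$\|\gamma(a)-\gamma(0)\|\ge\tfrac12\min\{|a|,1\}\qquad(|a|\le p).$$

If $\|z-\gamma(a_0)\|<r_0$, every nearest parameter is therefore within $4r_0$ of $a_0$. On this interval, $\langle z,\gamma''(a)\rangle\le-1+10r_0$. Thus $\langle z,\gamma(a)\rangle$ is strictly concave there, and the nearest parameter is unique. The implicit function theorem gives $\nabla a=-\gamma'(a)/\langle z,\gamma''(a)\rangle$. Differentiating repeatedly and using $\|\gamma^{(j)}\|\le2^j$ bounds the derivatives. □

### Appendix B.2. The Proof of Lemma 2

Work on the $\alpha/400$-neighborhood of the set in question. Write $O_1(\rho)$ for a function that is bounded by $C\rho$ there, together with its first derivative. Such a function is $C\rho$-Lipschitz on the original set. Indeed, two points closer than $\alpha/400$ are joined by a segment in the neighborhood, and for all other pairs the bound on the values suffices.

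Put $F=\nabla^2\psi+\rho^2V$. By (6), both $F$ and $\nabla\psi$ are $O_1(\rho)$. No eigenvalue is truncated, and the Newton direction is

$$(I+F)^{-1}(w+\zeta+\nabla\psi)=w+\zeta-(I+F)^{-1}\big(F(w+\zeta)-\nabla\psi\big). \tag{A1}$$

By (3), the quantities $x$, $\zeta^x$, $V$, $\rho y$, $\rho\zeta^y$ and $\rho\langle y,\zeta^y\rangle$ are bounded by $C$, and so are their first derivatives. Hence $\rho^2V(w+\zeta)=O_1(\rho)$. In case 1, $\psi$ vanishes on the neighborhood, and the claim follows.

In case 2, $\psi=\rho v\phi$ and $|v|\le2$. The two blocks of $\nabla^2\psi\,(w+\zeta)$ are
$$\rho v\,\nabla^2\phi\,(x+\zeta^x)+\big(\rho^2\|y\|^2+\rho^2\langle y,\zeta^y\rangle\big)\nabla\phi$$
and
$$\rho^2\langle\nabla\phi,x+\zeta^x\rangle\,y+\rho^2\phi\,(y+\zeta^y).$$
Since $\rho^2\|y\|^2=1+2\rho v$, the first is $\nabla\phi+O_1(\rho)$. The second is $O_1(\rho)$. Thus (A1) equals $w+\zeta-(\nabla\phi,0)+O_1(\rho)$. It remains to use $\alpha\nabla\phi=\nabla\Psi-qx$. □

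### Appendix B.3. The Proof of Lemma 3

**The good set.** Define $\bar y_0=y_0$ and $\bar y_{t+1}=q\bar y_t-\alpha\zeta^y_t$. Let $\mathcal G$ consist of the sequences that satisfy, at all times,
$$\|\zeta_t^x\|<\rho,\quad\|V_t\|<\rho,\quad\|\zeta_t^y\|<3\sigma\sqrt d,\quad|\langle\bar y_t,\zeta_t^y\rangle|<1,\quad|v(\bar y_t)-v_t^*|<2\sqrt\rho.$$
Since $g_t$ is determined by the past, the vectors $g_t^{-1}Z_t$ are independent and standard Gaussian. Also, $\sigma(\sqrt m+1)\le C\rho^{3/2}$. By Lemma A1, each of the first three conditions fails with probability at most $e^{-c_\rho d}$.

Applying Lemma A1 to $\|y\|$ gives the following fact. If $y$ is Gaussian with covariance at most $\sigma^2I$ and $\mathbb E\|y\|^2\le\rho^{-2}$, then

$$P\big(|v(y)-\mathbb Ev(y)|>2\rho\big)\le e^{-c_\rho d}. \tag{A2}$$

By (3), $\mathbb Ev(\bar y_t)=q^{2t}v(y_0)$, so (A2) handles the fifth condition. Given $\bar y_t$ with $\|\bar y_t\|\le2/\rho$, the inner product in the fourth condition is centered Gaussian with variance at most $4\sigma^2/\rho^2$. A union bound gives the stated probability.

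**The recursion.** For $t\le t_0$, put $u_t=x_t$. For $t>t_0$, write $x_t=g_t(o+u_t)$. The loss is invariant over the tube. Hence $g_t^{-1}w_{t+1}$ is the Newton step for $f$ from $(o+u_t,y_t)$ with noise $(\zeta_t,V_t)$.

Let $b=\gamma'(0)$. Write $u_t=(\xi_t,u_{t,1},u_{t,2},u_{t,3})$ and $n_t=\langle u_{t,2},b\rangle$. For $t>t_0$, the nearest-point condition gives $\langle u_{t,1},b\rangle=0$. Since $\nabla a(\gamma_0)=b$, expanding (4) at $o$ gives
$$\Psi(o+u)=\langle u_2,\gamma_0\rangle+\langle u_2,b\rangle\big(\langle u_1,b\rangle+G\xi\big)-\tfrac12G^2\langle u_2,b\rangle^2+O(\|u\|^3).$$
Suppose that $\|u_t\|\le\sqrt\rho$ and that case 2 of Lemma 2 applies. As $\|\nabla^3\Psi\|\le C$,
$$Q^{-1}g_t^{-1}x_{t+1}=o+\big(Gn_t,\ (G\xi_t-G^2n_t)b,\ 0,\ n_tb\big)-\alpha Q^{-1}\zeta^x_t+\mathcal E.$$

Let $\Pi$ remove the component along $(0,b,0,0)$. By Lemma 1 and Taylor's theorem, a point $o+\tilde u$ with $\|\tilde u\|\le C\sqrt\rho$ has the nearest-point representation $R_a(o+u)$ with $a=\langle\tilde u_1,b\rangle+\mathcal E$ and $u=\Pi\tilde u+\mathcal E$. Let $a_t$ be the accumulated parameter, and let $\zeta_{t,2}$ be the $z_2$-block of $\zeta_t$. Then

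$$\begin{aligned}u_{t+1}&=\mathsf Nu_t-\alpha\Pi Q^{-1}\zeta_t^x+\mathcal E,\qquad \mathsf Nu_t:=(Gn_t,0,0,n_tb),\\ a_{t+1}-a_t&=G\xi_t-G^2n_t-\alpha\langle\zeta_{t,2},b\rangle+\mathcal E.\end{aligned} \tag{A3}$$

Note that $\mathsf N^2=0$ and $\xi_{t+1}=Gn_t-\alpha\langle e_1,\zeta_t\rangle+\mathcal E$. For $Y_t=\xi_t+a_t/G$, the terms in $\xi_t$ and $n_t$ cancel:

$$Y_{t+1}-Y_t=-\alpha\langle e_1,\zeta_t\rangle-\frac\alpha G\langle\zeta_{t,2},b\rangle+\mathcal E. \tag{A4}$$

Near the origin, $\nabla\Psi=Qo$. So if $x_{t_0}$ is near the origin, (A3) and (A4) also hold at time $t_0$, with $u_{t_0}$, $a_{t_0}$ and $Y_{t_0}$ replaced by zero.

**Validity on $\mathcal G$.** We show by induction that case 1 of Lemma 2 applies before $t_0$, and that (A3) and (A4) apply from $t_0$ on. Suppose this holds before time $t$. Then $\|y_t-\bar y_t\|\le C\rho$, and so
$$|v(y_t)-v_t^*|\le3\sqrt\rho\le\alpha/6,\qquad\|y_t\|\le2/\rho,\qquad|\langle y_t,\zeta_t^y\rangle|\le C\le1/\rho.$$
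For $t\le t_0$, we have $\|x_t\|\le2q^t+C\rho$. Since $q^{2t_0}\le4\rho$, this gives $\|x_{t_0}\|\le5\sqrt\rho$. For $t>t_0$, (A3) and $\mathsf N^2=0$ give $\|u_t\|\le C\rho\le\sqrt\rho$. This closes the induction and proves claim 1.

It also gives $|a_{t+1}-a_t|\le1$. Hence $|a_L|\le L<p$, and $Y_L=Y(w_L)$.

**The Lipschitz bound.** The recursion expresses $u_t$, $y_t$ and $Y_t$ as functions of $(\zeta,V)\in\mathcal G$ that do not involve $\theta$. Take two sequences in $\mathcal G$. Let $\Delta$ denote differences and $|\cdot|$ the $\ell_2$ norm over time, and let $\mathcal E$ collect all the remainders.

The linear coefficient of $y_t$ is $q$. That of $u_t$ is $q$ before $t_0$, zero at $t_0$, and $\mathsf N$ afterwards. Products of $j$ consecutive coefficients are thus bounded by a sequence in $j$ with sum at most $C$. Young's convolution inequality gives
$$|\Delta u|+|\Delta y|\le C(|\Delta\zeta|+|\Delta\mathcal E|).$$
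By the definition of $\mathcal E$,
$$|\Delta\mathcal E|\le C\sqrt\rho\,(|\Delta u|+|\Delta y|+|\Delta\zeta|+|\Delta V|).$$
For small $\rho$, these imply $|\Delta\mathcal E|\le C\sqrt\rho\,(|\Delta\zeta|+|\Delta V|)$. Summing (A4), we find
$$\sigma\,\Xi=-\sum_{t<t_0}\langle e_1,\zeta_t\rangle+\frac1G\sum_{t\ge t_0}\langle\zeta_{t,2},b\rangle-\frac1\alpha\sum_{t\ge t_0}\mathcal E_t.$$
The Cauchy–Schwarz inequality proves claim 2.

**Averaging.** Let $\bar y$ be the average of the $K$ independent vectors $\bar y_L$. It is Gaussian, and (3) gives
$$\mathbb Ev(\bar y)-v_0^*=q^{2L}\big(v(y_0)-v_0^*\big).$$
If all workers have good sequences, the $x$-block of the average message has norm at most $2$, and its $y$-block is within $C\rho$ of $\bar y$. Outside the event in (A2), its value of $v$ is then within $q\sqrt\rho+C\rho\le\sqrt\rho$ of $v_0^*$. This proves claim 3. □

## Appendix C. The Proofs of Main Theorems

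### Appendix C.1. The Proof of Theorem 1

First let $K\ge2$. Fix $\epsilon>0$, small in terms of $\mu$ and $\eta$, and put $G=3/\epsilon$. Choose $\rho$ small and then $C_*$ large, so that Lemma 3 applies, $\operatorname{Lip}(\Xi)\le\epsilon\sqrt L$, and $3KTe^{-c_\rho d}\le\epsilon$. Use the loss (5) and the start $w_0=(0,y_0)$, where $\rho^2\|y_0\|^2=1/K$. Worker 1 has $\theta=\pm\mu/(2\sqrt T)$, and the others have $\theta=0$.

By Lemma 3, except with probability $\epsilon$, all rounds have admissible starts and good noise sequences. Together with (3) and (6), this proves claim 1, since $\Lambda\le C\rho$ and $D\le C/\rho$.

Under both signs, the trajectories are the same function of the $T$ vectors $Z_t+\theta e_1$ of worker 1 and of independent noise. The two means of this Gaussian array are at distance $\mu$. This proves claim 2.

**Claim 3 when worker 1 uses GOE noise.** For each admissible start $w$, extend $\Xi$ to all sequences by
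$$\bar\Xi_w(\omega)=\inf_{\omega'\in\mathcal G}\big\{\Xi(\omega')+\epsilon\sqrt L\,\|\omega-\omega'\|\big\}.$$
This function is $\epsilon\sqrt L$-Lipschitz. Since $\mathcal G$ is open, the infimum may be restricted to rational points, so it is measurable in $w$. For other starts, put $\bar\Xi_w=0$.

By orthogonal invariance, the rotated variables $(g_t^{-1}Z_t,g_t^{-1}U_tg_t)$ are independent and have their original laws, given the earlier rounds. Moreover, $V_t/\sigma$ is $1$-Lipschitz in the standardized entries of $g_t^{-1}U_tg_t$, because $\sqrt2\,\tau\rho^{-2}\le\sigma$.

Let $\mathfrak m(w)$ be the mean of $\bar\Xi_w$ when $\theta=0$. The parameter $\theta$ translates the sequence by $|\theta|\sqrt L$. Hence, given the earlier rounds, $\bar\Xi_w-\mathfrak m(w)$ has mean at most $\epsilon|\theta|L$ in absolute value. By Lemma A1, its conditional variance is at most $\epsilon^2L$.

Let $\bar w_j$ be the start of round $j$, and let $\hat w_j$ be the message of worker 1 in that round. Both are functions of the transcript. Define
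$$S=\frac1{\sqrt T}\sum_{j=1}^{T/L}\Big(-\frac{Y(\hat w_j)}{\alpha\sigma}-\mathfrak m(\bar w_j)\Big).$$
Except with probability $\epsilon$, Lemma 3 gives
$$S=\theta\sqrt T+\frac1{\sqrt T}\sum_{t<T}\langle e_1,Z_t\rangle+\frac1{\sqrt T}\sum_j\big(\bar\Xi_{\bar w_j}-\mathfrak m(\bar w_j)\big).$$
The sum of the first two terms has law $\mathcal N(\pm\mu/2,1)$. Splitting the last term into conditional means and martingale differences bounds its $L^2$ norm by $\epsilon(1+\mu/2)$. For small $\epsilon$, Chebyshev's inequality gives claim 3 with error $\eta/2$. This argument allows either type of noise for the other workers.

**Unit-diagonal noise.** If $W$ is an independent diagonal matrix with standard Gaussian entries, then $U+W$ is GOE noise. Consider a hybrid protocol in which worker 1 uses $U$ when
$$\|w\|\le3/\rho,\qquad\|U\|\le4\sqrt d,\qquad\|W\|_F\le3\sqrt d,$$
and uses $U+W$ otherwise. By Lemmas 3 and A1, it agrees with the actual protocol except with probability $\epsilon+3Te^{-d}$.

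Compare the hybrid with the protocol in which worker 1 always uses $U+W$. Condition on the past and on $U,W$. The steps differ only under the displayed conditions, and then no eigenvalue is truncated. A common affine map sends the second step to $\mathcal N(0,I)$ and the first to the law of
$$(I+E)Z+E\,\nabla f^1(w)/\sigma,\qquad E=\tau W\big(\nabla^2f(w)+\tau U\big)^{-1}.$$
Here $\|E\|_F\le6\tau\sqrt d$ and $\|\nabla f^1(w)\|\le4\sigma\sqrt d$. Also, $\mathbb E\|Wu\|^2=\|u\|^2$ for fixed $u$. By Lemma A2, the expected Kullback–Leibler divergence of the step is at most $C\tau^2d$.

The chain rule and Pinsker's inequality bound the total variation distance between the two protocols by $C\tau\sqrt{dT}$. Enlarging $C_*$ proves claim 3.

For $K=1$, averaging does nothing. Use the loss and start built for $K=2$, and apply the argument to a single round of length $T$. Finally, the event $\{S>0\}$ gives the last assertion of the theorem. □

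### Appendix C.2. The Proof of Theorem 2

We adapt the shifted interpolation of Bok et al. [9] to noise whose covariance depends on the state. Rescale so that $\kappa=\sigma=1$, and assume $\nu>0$. Except with probability $\delta=3KTe^{-d}$, all noise variables satisfy

$$\|U\|\le4\sqrt d,\qquad\|Z\|\le3\sqrt d. \tag{A5}$$

Under (A5), no eigenvalue is truncated, and every noisy Hessian $\hat H$ has $\|\hat H^{-1}\|\le2$.

**An invariant ball.** Let $\|w-w_0\|\le8D$. Write $\nabla f^k(w)=\nabla f^k(w_0)+\bar H(w-w_0)$, where $\bar H$ averages the Hessian over the segment. Then $\|\hat H-\bar H\|\le12c$. For small $c$, the Newton direction $\hat p$ satisfies
$$\|\hat p-(w-w_0)\|\le\tfrac14\cdot8D+2\cdot3D=8D.$$
Hence $\|\hat p\|\le16D$, and the step stays in the ball. So does averaging.

**Contraction.** Let $f,f'$ be the two losses of worker 1. Let $F(w,Z)$ and $F'(w',Z)$ be their steps from two points of the ball, with the same $U$. Put $H_0=\nabla^2f(w_0)$ and $\|u\|_0=\|H_0u\|\ge\|u\|$. On the ball, the Hessians of both losses, with or without noise, are within $13c$ of $H_0$. Thus $\|H_0\hat H'^{-1}\|\le2$ and $\|\hat H'H_0^{-1}\|\le2$.

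We have
$$\hat H'(\hat p'-\hat p)=\nabla f'(w')-\nabla f(w)-(\hat H'-\hat H)\hat p,\qquad\|\hat H'-\hat H\|\le\Lambda\|w'-w\|+\Delta_2.$$
The right side of the identity differs from $\hat H'(w'-w)$ by at most $42c\|w'-w\|+16\nu$. For small $c$, it follows that

$$\|F'(w',Z)-F(w,Z)\|_0\le(1-\alpha/2)\|w'-w\|_0+b,\qquad b=32\alpha\nu. \tag{A6}$$

**Coupling.** Run the two protocols with the same noise, except for the gradient noise of worker 1. Let $J=\lceil2/\alpha\rceil$. When $j$ steps of the round remain, put $\omega_j=2/(j+1)$ if $j\le J$ and $\omega_j=0$ otherwise. Feed the second protocol
$$Z'=Z+\frac{\omega_j}\alpha\hat H'\big(F'(w',Z)-F(w,Z)\big).$$
If any shared noise variable violates (A5), or an earlier $Z$ did, put $Z'=Z$ instead.

The modification multiplies the difference in (A6) by $1-\omega_j$. By induction, $\|w'-w\|_0\le b\min\{j,J\}$ when $j$ steps remain. Under (A5), the two transcripts therefore coincide.

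We can write $Z'=(I+E)Z+b_0$, where $E$ and $b_0$ are determined by the shared noise and the past. At a modified step, $E=\omega_j(\hat H'-\hat H)\hat H^{-1}$. Using $bJ\le96\nu$, and (A6) at $Z=0$, we obtain
$$\|E\|\le2(96\Lambda\nu+\Delta_2)\le4\nu/\sqrt d,\qquad\|b_0\|\le128\nu=:\beta.$$
Since $I+E$ is invertible, the earlier $Z'$ determine the earlier $Z$. So $Z'$ is conditionally Gaussian given its own past and the shared noise, and its covariance satisfies $\|\Sigma-I\|\le\beta/\sqrt d$.

At most $n_*=(T/L)\min\{L,J\}$ steps are modified. Put $\varrho=2\beta\sqrt{n_*}$. By Lemma A2 and composition of Rényi divergences, the modified noise has divergence at most $\lambda\varrho^2$ from the original noise, for all $1<\lambda\le\sqrt d/(2\beta)$.

**Conversion to GDP.** For an event $A$, put $u=P(A)-\delta$ and $u'=P'(A)+\delta\ge e^{-d}$. We may assume $u'<u$. For $\lambda$ in the range above, the coupling and Hölder's inequality give
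$$u\le\big(e^{\lambda\varrho^2}u'\big)^{1-1/\lambda}.$$
Take $\lambda=\sqrt{\log(1/u')}/\varrho$, which is at most $\sqrt d/(2\beta)$. We obtain
$$\sqrt{\log(1/u)}\ge\sqrt{\log(1/u')}-\varrho,$$
and this inequality is trivial if $\lambda\le1$.

Now exchange the datasets, pass to the complement of $A$, and add the two inequalities. This gives $\Theta(u)-\Theta(u')\le2\varrho$, where
$$\Theta(u)=\sqrt{\log\tfrac1{1-u}}-\sqrt{\log\tfrac1u}.$$
The ratio $(\Phi^{-1})'/\Theta'$ is continuous on $(0,1)$ and tends to $\sqrt2$ at both ends, so it is bounded. Hence $\Phi^{-1}(u)-\Phi^{-1}(u')\le C\varrho$, as required. □

### Appendix C.3. The Proof of Theorem 3

The argument uses amplification by mixing, an idea developed by Balle et al. [17]. If $L\le L_0$, composition suffices. Otherwise, rescale so that $\kappa=\sigma=1$, and fix a local loss $f$ with minimizer $w^*$.

Put $g=\nabla f(w)$. Since $\hat H\succeq I/2$ and $\alpha M\le3/2$, smoothness gives
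$$\mathbb E[f(w^+)\mid U]\le f(w)-\alpha\,g^\top\big(\hat H^{-1}-\tfrac34\hat H^{-2}\big)g+2Md.$$
The matrix in parentheses is always at least $-I$. It is at least $I/(8M)$ when $\tau\|U\|\le1/8$. For small $c$, Markov's inequality shows that this event fails with probability at most $1/(32M)$. The mean of the matrix is therefore at least $I/(16M)$. As $\|g\|^2\ge2(f(w)-f(w^*))$, the function $\mathcal V=(f-f(w^*))/d$ satisfies
$$\mathbb E\mathcal V(w^+)\le\Big(1-\frac\alpha{8M}\Big)\mathcal V(w)+2M.$$

Suppose that $\mathcal V(w)\le33M^2/\alpha$ and $\tau\|U\|\le1/8$. Given $U$, the next iterate is Gaussian, with mean within $C\sqrt d$ of $w^*$ and covariance between $I/C$ and $CI$. Its density on the unit cube centered at $w^*$ is at least $e^{-Cd}$. By Lemma A3, worker $k$ has a stationary law $\pi^k$, and
$$\|\mathsf P^t(w,\cdot)-\pi^k\|_{\rm TV}\le C\big(1+\mathcal V(w)\big)\exp(-te^{-Cd}).$$

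Consider the ideal transcript whose messages are independent samples from the laws $\pi^k$. Every local minimizer is within $D$ of $w_0$, and $D\ge\sqrt d$. So in this ideal process, every starting point $\bar w$ has $\mathbb E\|\bar w-w_0\|^2\le CD^2$, and hence $\mathbb E\mathcal V(\bar w)\le CD^2$.

Couple round by round. The protocol with $T/L$ rounds of $t$ steps is within total variation distance
$$CK(T/L)D^2\exp(-te^{-Cd})$$
of the ideal transcript. With a large enough constant in $L_0$, this is at most $\delta/2$ for all $t\ge L_0$. Under either dataset, the transcripts for $t=L$ and $t=L_0$ are thus within $\delta$ of each other. The latter are $\mu_0\sqrt{TL_0/L}$-GDP by composition. □
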